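\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtcolorbox{findingbox}[1]{colback=blue!3,colframe=blue!50!black,
  fonttitle=\bfseries,title={#1},boxrule=0.6pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\jt}{\mathrm{joint}}
\newcommand{\seq}{\mathrm{seq}}
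\newcommand{\one}{\mathrm{single}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1}}

\title{TOLL: Transport-Optimal Credit and the Exact Limits\\ of Retriever--Policy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search agent consists of a language-model policy and a retriever, which are updated separately but judged by one outcome reward. Experiments indicate that the credit given to each module and the order of training both matter. However, existing optimization guarantees stop at stationary points or coordinatewise optima. In this paper, we determine exactly how close module-by-module training can come to the best jointly chosen system. For every finite task, the best accuracy that can be guaranteed over arbitrary model classes is given by an explicit game, built from an optimal-transport relaxation of the reward. We introduce TOLL, which attains this value by using the dual prices of the transport problem as credit. Doing better requires a number of training calls proportional to the cardinality of a model class. Training in a fixed order moves one quantifier in the game. We solve the game for questions with one $H$-hop evidence chain and $m$ documents returned per hop. There, training the retriever first is exactly optimal, and for every $H$ its error is within a factor $1+1/m$ of the best system that returns one document per hop. Likelihood-trained retrieval has factor $1+H/m$, and every policy-first method has factor at least $3/2$.
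\end{abstract}

\section{Introduction}

In retrieval-augmented agentic reinforcement learning (RL), a large language model (LLM) writes queries, a retriever returns documents, and a verifier scores the final answer \citep{jin2025}. We know how to optimize either module for a given objective, but we cannot search over pairs of modules. A training method must therefore turn one shared reward into an objective for each module, and decide when to optimize which.

\citet{xiao2026} recently showed that both decisions have large effects. They point out that outcome RL blames the LLM for evidence the retriever never delivered, and call this the \emph{information-credit gap}. They observe that tuning the retriever first works better than tuning it last. Their bilevel method, BRIDGE, interleaves the two updates and improves further, above all on multi-hop questions.

However, the available theory does not explain these findings. The analysis of BRIDGE gives approximate stationarity under Polyak--\L{}ojasiewicz and flatness conditions. Stationarity does not compare two orders or two credit rules, and even an exact coordinatewise optimum can have accuracy near zero when accuracy near one is available. The basic question remains: \emph{if each module can be trained perfectly on its own, what accuracy can be guaranteed for the system, and which credit and which order achieve it?}

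In this paper, we answer this question for every finite task, with no assumption of smoothness, realizability or coverage. The outcome reward evaluates the modules as if they acted independently. We evaluate them instead under the \emph{best coupling} of their action distributions. The resulting objective is concave, and its dual variables are per-module credits, so it can be maximized globally by training one module at a time. We then show that no module-by-module method can avoid the loss caused by this relaxation.

Our contributions are as follows.

\textbf{C1)} We give exact formulas for the best accuracy guaranteed by joint training, by sequential training, and by training that deploys one model per module (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound allows arbitrary, adaptively chosen objectives, and so covers every credit rule.

\textbf{C2)} We propose TOLL (transport-optimal local learning), which attains the joint and single-model values. It keeps a price for each piece of evidence on each training question. The retriever earns the price of what it returns, and the LLM is scored with the best evidence it could buy.

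\textbf{C3)} We compute the exact error factor for multi-hop retrieval (Theorem~\ref{thm:chain} and Table~\ref{tab:factors}). It is bounded in the number of hops, and retriever-first training attains it. With redundant evidence, interleaving can beat both orders by an arbitrarily large factor. Long enough document lists remove this advantage: one retriever then serves all policies at once (Theorem~\ref{thm:universal}).

\subsection{Related Work}

\runin{Joint training and credit assignment.}
Retrievers are commonly trained by the likelihood of the answer \citep{lewis2020}. BRIDGE places this objective at the lower level of a bilevel problem and builds on the stationarity analysis of \citet{jiang2025}. \citet{basu2024} bound the excess risk of a jointly optimal empirical solution; we ask what can be done when that solution cannot be computed. For general compound systems, \citet{wu2026} prove convergence to a componentwise maximum. Counterfactual credit \citep{foerster2018,li2026}, optimism about teammates \citep{lauer2000} and internal markets \citep{chang2020} are established ideas in multi-agent RL. We are not aware of a global optimality result for any credit rule with arbitrary model classes. In multi-group learning, \citet{okoroafor2026} shows that separate optimization oracles cannot efficiently implement an oracle over pairs unless $\mathrm P=\mathrm{NP}$. Our lower bound concerns learning by any method and is unconditional in its oracle model.

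\runin{Error amplification and boosting.}
Errors of step-by-step training compound with the horizon \citep{ross2010}. Under misspecification, \citet{rohatgi2025} prove an $\Omega(H)$ approximation factor in squared Hellinger distance for next-token objectives. Our bounded factor does not contradict this, since it concerns exact-match accuracy and uses ensembles whose credit couples the turns. The threshold $1/(m+1)$ in Theorem~\ref{thm:universal} is that of list boosting \citep{brukhim2023}, and its proof follows the hard-core argument of \citet{impagliazzo1995}.

\runin{Relaxations and rounding.}
Our objective is known in combinatorial optimization as the concave closure, and its ratio to the independent value as the correlation gap \citep{agrawal2010}. Independent rounding of conjunctions goes back to \citet{trevisan1998}, and rounding without seeing the objective is studied by \citet{feige2016}. Results in which one relaxation is optimal for a whole family of problems \citep{raghavendra2008,vondrak2013} are the model for ours. The price updates combine dual decomposition \citep{dantzig1960} with no-regret play against best responses \citep{freund1996}. The new parts are the matching characterization for learning with per-module oracles, its dependence on the order, and the multi-hop constants.

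\section{Preliminaries: Multi-module Agents and Modular Training}
\label{sec:prelim}

\subsection{Tasks with verifiable rewards}

An agent has $H+1$ modules, where $H\ge1$. Module $0$ is the LLM policy, and modules $1,\dots,H$ are retrieval modules, for instance one per hop. On a given question, module $i$ takes an action in a finite set $\cA_i$. In a multi-turn interaction an action is a complete strategy: it specifies the output of the module after every history.

A question $x\in\cX=\mathbb N$ comes with a label $y$ in a finite set $\cY$. The label holds everything the verifier uses and is visible only in training. The joint action $a=(a_0,\dots,a_H)$ earns the reward $R_y(a)\in[0,1]$. The deployed system chooses $a_0\in\cA_0$ and a retrieval decision $b$ in a finite set $\cB$, and earns $U_y(a_0,b)\in[0,1]$. The default is $\cB=\cA_1\times\dots\times\cA_H$ and $U=R$; another choice of $\cB$ lets the system return lists. We call $(R,U)$ the \emph{task}. A distribution in an argument of $R_y$ or $U_y$ means an expectation, with different arguments drawn independently.

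The task has \emph{width} $k$ if, for each $y$ and each $i\ge1$, the set $\cA_i$ splits into at most $k$ \emph{cells} such that $R_y(a)$ depends on $a_i$ only through its cell. Choosing among $k$ candidate documents gives width $k$. No bound is placed on $|\cA_0|$.

An \emph{instance} consists of a distribution $\cD$ on $\cX\times\cY$ and model classes $\cF_i=(f_{i,1},\dots,f_{i,N})$ of maps $\cX\to\Delta(\cA_i)$, with repetitions allowed. One should think of $\log_2N$ as the number of bits in a model. The benchmark is the best joint choice,
\[
\OPT=\max_{f\in\cF_0\times\dots\times\cF_H}\ \E_{(x,y)\sim\cD}\,R_y\big(f_0(x),\dots,f_H(x)\big).
\]

\subsection{Modular learners}

A learner knows the task, draws $n$ samples $(x_j,y_j)$ from $\cD$, and accesses the classes through $Q$ adaptive \emph{training calls}. A call names a module $i$ and an arbitrary real score $F(l,f)$. It returns the smallest index $l$ that maximizes $F(l,f_{i,l})$, together with the whole function $f_{i,l}$. The score may depend on everything seen so far, including the current versions of the other modules.

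A call can thus maximize a reward or a likelihood globally, take a proximal step, or read a named model. On a discretized parameter space, finite-difference gradients and hypergradients are also computed by such calls. Our algorithms use only \emph{linear} calls, which maximize an expected credit summed over the training sample. We count samples and calls, and no other computation. In particular, the learner may evaluate $R_{y_j}$ at actions it did not take, as BRIDGE does when it scores all candidate documents.

We distinguish three types of learner.
\begin{itemize}
\item A \emph{joint} learner makes its calls in any order and outputs any map $\cX\to\Delta(\cA_0\times\cB)$.
\item A \emph{sequential} learner fixes a map $\cX\to\Delta(\cB)$ before its first call to module $0$, and then selects one member of $\cF_0$. This is retriever-first training.
\item A \emph{single-model} learner makes its calls in any order and selects one member of each class, possibly at random.
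\end{itemize}
Accuracy is the expected reward on a fresh question, under $U$ for the first two types and under $R$ for the third. For the third it is also averaged over the final random selection.

\section{Optimal credit and optimal order}
\label{sec:main}

We first state the exact limits for the three types, and then derive the algorithm.

\subsection{Transport formulation}

\runin{The best coupling.}
Let $p=(p_0,\dots,p_H)$ with $p_i\in\Delta(\cA_i)$. Outcome RL maximizes $R_y(p)$, which is not concave in $p$. We replace it by the optimal-transport value
\begin{equation}
R^+_y(p)=\max\big\{\E_{a\sim\xi}\,R_y(a):\ \xi\text{ has marginals }p_0,\dots,p_H\big\}\ \ge\ R_y(p).
\label{eq:closure}
\end{equation}
A deployed system cannot simply play the best coupling, because that coupling depends on the label.

\runin{Three games.}
For $\alpha\ge0$, define
\begin{align}
\Lambda_\jt(\alpha)&=\min_{p_0,\dots,p_H}\ \max_{\phi\in\Delta(\cA_0\times\cB)}\ \min_{y}\ \big\{U_y(\phi)-\alpha R_y^+(p)\big\},\label{eq:joint}\\
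\Lambda_\seq(\alpha)&=\min_{p_1,\dots,p_H}\ \max_{\phi\in\Delta(\cB)}\ \min_{y,\,p_0}\ \big\{U_y(p_0,\phi)-\alpha R_y^+(p)\big\},\label{eq:seq}\\
\Lambda_\one(\alpha)&=\min_{p_0,\dots,p_H}\ \min_{y}\ \big\{R_y(p)-\alpha R_y^+(p)\big\}.\label{eq:single}
\end{align}
For each type, let $\Psi(v)=\sup_{\alpha\ge0}\{\alpha v+\Lambda(\alpha)\}$. These quantities depend only on the task, and not on the data or the model classes.

\begin{theorem}[Achievability]
\label{thm:upper}
Fix a task of width $k$, a type of learner, $\alpha\ge0$ and $\epsilon,\delta\in(0,1)$. There is a learner of this type that makes $\mathrm{poly}(H,k,\alpha,1/\epsilon)$ linear calls, uses $\mathrm{poly}(H,k,\alpha,1/\epsilon)\log(2N/\delta)$ samples, and on every instance has, with probability at least $1-\delta$, accuracy at least
\[
\alpha\,\OPT+\Lambda(\alpha)-\epsilon .
\]
\end{theorem}

\begin{theorem}[Matching lower bound]
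\label{thm:lower}
Fix a task, a type of learner, $v\in[0,\max R]$, $\epsilon>0$ and integers $n,Q,N\ge1$. For every randomized learner of this type with $n$ samples and $Q$ calls, there is an instance with deterministic classes of size $N$ and $\OPT\ge v-\epsilon$ on which its expected accuracy is at most
\[
\Psi(v)+\frac{(H+1)(Q+1)}{N}+\epsilon .
\]
\end{theorem}

So $\Psi(v)$ is exactly the accuracy that can be promised when a system of accuracy $v$ exists. It can be approached with a number of calls that does not depend on $N$. Exceeding it by a fixed amount takes $\Omega(N/H)$ calls, which is exponential in the size of a model. Both theorems are proved in Appendix~\ref{app:main}.

\runin{The order of training is an order of quantifiers.}
In \eqref{eq:joint}, the decision $\phi$ is chosen after the behavior $p_0$ of the policy is known. In \eqref{eq:seq}, it is chosen before, and must hedge against every $p_0$. The cost of training a module first is therefore the cost of hedging with its output. A retriever can hedge by returning several documents, while an LLM has to commit to one answer. Section~\ref{sec:multihop} quantifies this difference.

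\subsection{Algorithm design via transport duality}

\runin{Prices for evidence.}
Fix a label $y$. A \emph{price vector} $\tau$ gives each cell of each retrieval module a price in $[0,1]$, and $\tau_i(a_i)$ denotes the price of the cell of $a_i$. Define
\begin{align}
\psi_y(\tau,a_0)&=\max_{a_1,\dots,a_H}\Big\{R_y(a)-\sum_{i\ge1}\tau_i(a_i)\Big\},\label{eq:credit}\\
\ell_y(\tau,p)&=\E_{a_0\sim p_0}\,\psi_y(\tau,a_0)+\sum_{i\ge1}\E_{a_i\sim p_i}\,\tau_i(a_i).\nonumber
\end{align}

\begin{lemma}[Kantorovich duality with bounded prices]
\label{lem:dual}
$R_y^+(p)=\min_\tau\ell_y(\tau,p)$. In particular, $R^+_y$ is concave and continuous.
\end{lemma}

For fixed prices, $\ell_y$ is a sum of one linear term per module, so the modules can be trained separately. Algorithm~\ref{alg:toll} alternates these calls with a subgradient step on the prices.

\begin{algorithm}[t]
\caption{TOLL}
\label{alg:toll}
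\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(x_j,y_j)_{j\le n}$, number of rounds $T$, step size $\eta$. Set the price vectors $\tau_j=0$.
\FOR{$r=1,\dots,T$}
\STATE For each $i\ge1$, let $f_i^r$ maximize $\sum_j\E_{a_i\sim f(x_j)}\,\tau_{j,i}(a_i)$ over $f\in\cF_i$.
\STATE Let $f_0^r$ maximize $\sum_j\E_{a_0\sim f(x_j)}\,\psi_{y_j}(\tau_j,a_0)$ over $f\in\cF_0$.
\STATE For sample $j$, the \emph{supply} of a cell of module $i$ is its probability under $f_i^r(x_j)$. Its \emph{demand} is the probability, for $a_0\sim f_0^r(x_j)$, that a fixed maximizer in \eqref{eq:credit} uses it.
\STATE Add $\eta\,(\text{demand}-\text{supply})$ to every price, and clip to $[0,1]$.
\ENDFOR
\STATE \textbf{Output:} the ensembles $\bar f_i=\frac1T\sum_r f_i^r$ for $i=0,\dots,H$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Global guarantee for TOLL]
\label{prop:toll}
Let $T=\lceil 8H^2k/\epsilon^2\rceil$, $\eta=\sqrt{k/(2T)}$ and $n\ge8\epsilon^{-2}\big((H+1)T\log N+\log(2/\delta)\big)$. With probability at least $1-\delta$,
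\[
\E_{\cD}\,R_y^+\big(\bar f(x)\big)\ge\OPT-\epsilon .
\]
\end{proposition}

The joint learner answers a new question $x$ by playing the maximizer $\phi$ of \eqref{eq:joint} at $p=\bar f(x)$. The single-model learner takes each module from an independent, uniformly random round. Training itself depends on neither $\alpha$ nor $U$. The sequential learner is described in Appendix~\ref{app:upper}.

\runin{Interpretation.}
The credit \eqref{eq:credit} of the LLM does not depend on what was actually retrieved, so the LLM is never blamed for missing evidence. The failure raises the price of that evidence instead. Suppose, for example, that success needs one particular document and a correct reading of it. If the retriever is the weaker module on a question, an optimal price for that document is $1$: the retriever receives the whole signal and the LLM receives none. If the LLM is weaker, the price is $0$, and the LLM is trained as though the document had been found.

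\section{Multi-hop retrieval}
\label{sec:multihop}

We now apply the characterization. The proofs are in Appendix~\ref{app:multihop}.

\subsection{Questions with one evidence chain}

\runin{Setup.}
Let $\cC$ be a corpus and $\cZ$ a set of answers, each with at least $2m$ elements. In the \emph{chain task}, a label $y=(g_1,\dots,g_H,z)\in\cC^H\times\cZ$ consists of the gold documents and the answer. The action $a_t$ of hop $t$ maps the earlier documents to the next one, and $a_0$ maps a chain of documents to an answer. Hop $t$ is \emph{right} if $a_t(g_1,\dots,g_{t-1})=g_t$, and the policy is right if $a_0(g_1,\dots,g_H)=z$. We set $R_y(a)=1$ if all modules are right, and $0$ otherwise. The width is $2$ for every corpus.

The deployed retriever returns at most $m$ documents after each history. We set $U_y=1$ if each $g_t$ is listed after $g_1,\dots,g_{t-1}$ and the policy is right, and $0$ otherwise. This models an LLM that can skip the distractors in a list. The benchmark $\OPT$ still uses one document per hop, so $m=1$ compares equal budgets and assumes nothing about distractors.

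A method has \emph{error factor} $C$ if its error is at most $C(1-\OPT)+\epsilon$ on every instance, for arbitrarily small $\epsilon$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the best factor that a type of learner attains with $o(N)$ calls is the least $C$ with $\Lambda(C)\ge1-C$.

\begin{theorem}[Exact error factor]
\label{thm:chain}
In the chain task, the best joint learner and the best sequential learner have the same error factor,
\[
C^*(H,m)=1+\max_{K\in\{m+1,\dots,2m\}}\frac{1-(m/K)^H}{K-1}\ <\ 1+\frac1m .
\]
For single-model learners, $\Psi_\one(v)=v^{H+1}$ and the best factor is $H+1$.
\end{theorem}

For example, $C^*(H,1)=2-2^{-H}$ and $C^*(1,m)=1+1/(4m-2)$.

\runin{Baselines.}
Let $\kappa_t$ be the probability that hop $t$ is right on a given question. \emph{Likelihood training} maximizes $\E_\cD\sum_t\log\kappa_t$ over mixtures of retrievers, where we assume that the maximum is finite. It returns the $m$ most probable documents at each hop and then selects the best policy. This is the bilevel problem of \citet{xiao2026} in the ideal case where the answer likelihood singles out the gold document. (Their implementation also adds an RL term to the retriever objective.) A \emph{policy-first} learner fixes any map $\cX\to\Delta(\cA_0)$ before calling a retrieval module, and then chooses any map $\cX\to\Delta(\cB)$.

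\begin{proposition}[Other training procedures]
\label{prop:baselines}
In the chain task:
\begin{enumerate}
\item[(a)] strict coordinatewise maxima of the expected reward have no finite error factor;
\item[(b)] the error factor of likelihood training is exactly $1+H/m$;
\item[(c)] for every $\epsilon>0$ and every policy-first learner, with any number of calls, some instance has $\OPT\ge\frac12-\epsilon$ and expected accuracy at most $\frac14+\frac{m}{|\cC|-1}+\epsilon$.
\end{enumerate}
\end{proposition}

\begin{table}[t]
\centering
\caption{\textbf{Worst-case error factors in the chain task} with a large corpus. The last column uses the search budget and list size of BRIDGE.}
\label{tab:factors}
\smallskip
\begin{tabular}{lcc}
\toprule
\textbf{Training procedure} & \textbf{Error factor} & $H=2,\ m=3$\\
\midrule
Coordinatewise maximum of the reward & $\infty$ & $\infty$\\
Best single-model learner (no lists) & $H+1$ & $3$\\
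Likelihood training & $1+H/m$ & $1.67$\\
Any policy-first learner & $\ge3/2$ & $\ge1.5$\\
\midrule
Best retriever-first learner & $C^*(H,m)<1+1/m$ & $\mathbf{1.16}$\\
Best joint learner (TOLL) & $C^*(H,m)<1+1/m$ & $\mathbf{1.16}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{findingbox}{Key finding: with one evidence chain, the retriever should be trained first.}
No interleaving improves on the worst-case factor of retriever-first training, and policy-first training is strictly worse for every $m\ge2$. Errors need not accumulate over hops, but under the likelihood objective they do.
\end{findingbox}

\subsection{Questions with redundant evidence}

When a question can be answered in several ways, the modules must agree on one of them. In the \emph{$L$-source task}, the evidence exists in $L$ sources, such as languages, and both modules must be right in the same source. Formally, $H=1$, $\cA_0=\cA_1=[L]\times\cZ$, $y=(g_1,\dots,g_L,z_1,\dots,z_L)\in\cZ^{2L}$ and $U=R$. The reward is $1$ if $a_1=(s,g_s)$ and $a_0=(s,z_s)$ for some $s$, and $0$ otherwise.

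\begin{proposition}[Interleaving can beat both orders]
\label{prop:online}
In the $L$-source task, $\Psi_\jt(1)=1$. Every learner that fixes the deployed behavior of one module before calling the other has, for each $\epsilon>0$, expected accuracy at most $1/L+1/|\cZ|+\epsilon$ on some instance with $\OPT=1$.
\end{proposition}

Lists that are long compared with $L$ restore the retriever-first order. We prove this with free-form queries and one retriever shared by all hops, a setting whose width can be enormous.

\runin{Setup.}
A search path is $\sigma=(q_1,d_1,\dots,q_H,d_H)$, where the policy writes the text $q_t$ and the retriever returns $d_t$. Let $\cR$ be a class of $N$ retrievers, and write $\rho_t=\rho(d_t\mid x,q_1,d_1,\dots,q_t)$. A linear call now maximizes a weighted sum of the $\rho_t$ over training paths and hops. For a policy $\pi$ in an arbitrary class $\Pi$, let $P_\pi(x,y,\sigma)$ be $\cD(x,y)$ times the probability that $\pi$, when fed $d_1,\dots,d_H$, writes $q_1,\dots,q_H$ and answers correctly. The accuracy of a pair is then $V(\pi,\rho)=\int\prod_t\rho_t\,dP_\pi$.

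\begin{assumption}[Bounded redundancy]
\label{as:mass}
We can sample from a normalization of a measure $\nu$ of mass at most $L$, where $L\ge1$, such that $P_\pi\le\nu$ for all $\pi\in\Pi$.
\end{assumption}

\begin{assumption}[Distractors can be skipped]
\label{as:skip}
For every list retriever $S$, every $\pi\in\Pi$ and every $\rho\in\cR$, the accuracy $V(\pi,S)$ of $\pi$ with $S$ is at least $\int\mathbf 1\{S\text{ lists every }d_t\}\prod_t\rho_t\,dP_\pi$.
\end{assumption}

For Assumption~\ref{as:mass}, suppose that at most $L_0$ document chains per question can lead to a correct answer, and that these are known in training. Suppose also that every policy gives a query sequence at most $L_1$ times its probability under a reference model. Feeding the chains to the reference model then gives $L=L_0L_1$. Assumption~\ref{as:skip} always holds when $m=1$.

\runin{Bottleneck credit.}
Let $\vartheta=1/(m+1)$ and $\beta=\epsilon/\log(H/\epsilon)$. For a mixture $\mu$ of retrievers, give hop $t$ of a training path the credit
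\begin{equation}
c_t=\frac{e^{-\mu_t/\beta}}{e^{-(\vartheta+\epsilon)/\beta}+\sum_{u=1}^He^{-\mu_u/\beta}} .
\label{eq:bottleneck}
\end{equation}
The credit goes to the weakest hop, and fades once every document of the path is safely in the top $m$. Let $\Eh$ denote the sample average. Start from any $\mu\in\cR$, and find $\rho\in\cR$ maximizing $\Eh\sum_tc_t(\rho_t-\mu_t)$. If the maximum exceeds $\epsilon$, replace $\mu$ by $(1-\beta\epsilon)\mu+\beta\epsilon\rho$ and repeat. Otherwise stop, and let $S$ return the $m$ most probable documents under $\mu$.

\begin{theorem}[One retriever for all policies]
\label{thm:universal}
Under Assumptions~\ref{as:mass} and~\ref{as:skip}, let $0<\epsilon\le1/3$. The procedure stops after $T=O(\epsilon^{-2}\log(H/\epsilon)\log(1/\epsilon))$ calls. With $O(\epsilon^{-2}(T\log N+\log(2/\delta)))$ paths from $\nu$, with probability at least $1-\delta$,
\[
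V(\pi,S)\ \ge\ V(\pi,\rho)-\frac{L-V(\pi,\rho)}{m}-11L\epsilon
\qquad\text{for all }\pi\in\Pi,\ \rho\in\cR .
\]
The threshold $V(\pi,\rho)=L/(m+1)$ at which this bound becomes positive is sharp. For integers $1\le L\le m+1$, the task of listing one of $L$ valid chains has $\Psi_\jt\big(\tfrac{L}{m+1}\big)\le L\big(\tfrac{m}{m+1}\big)^H$.
\end{theorem}

\begin{findingbox}{Key finding: long lists remove the need to co-adapt.}
Without lists, redundant evidence can make interleaved training $L$ times more accurate than either order. With $m\gg L$, a retriever trained once and then frozen loses at most about $L/m$, whichever policy RL later selects and however many hops the questions need.
\end{findingbox}

\section{Conclusion}

We determined the accuracy that module-by-module training can guarantee on every finite task. Transport prices are an optimal credit rule, and the order of training enters as an order of quantifiers. For one evidence chain, retriever-first training is exactly optimal and its error factor is bounded in the number of hops.

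These are worst-case results about oracle calls, and we have not tested the algorithms empirically. They assume that each module can be optimized globally and that counterfactual rewards are available in training. When only the answer is known, finding the evidence chains can take exponentially many rollouts in $H$. For a general task, computing \eqref{eq:credit} and the decision $\phi$ can also be expensive, although both are explicit for chains. The exact limits with a single rollout per question remain open.

\appendix

\section{Transport Duality and Theoretical Guarantees}
\label{app:main}

In this section, we prove the results of Section~\ref{sec:main}. We write $\Eh$ for the sample average and abbreviate $R_y^+(f(x))$ to $R^+(f)$. Besides Hoeffding's inequality and the minimax theorem, we use two standard facts. Both concern an arbitrary sequence of $T$ convex losses with subgradients of norm at most $G$, on a compact convex Euclidean set of diameter at most $B$.

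\begin{fact}[{\citealp{zinkevich2003}}]
\label{fact:ogd}
Projected subgradient descent with step size $\eta$ has regret at most $B^2/(2\eta)+\eta G^2T/2$.
\end{fact}

\begin{fact}[{\citealp{hazan2012}; \citealp[Chapter~7]{hazan2016}}]
\label{fact:ocg}
The deterministic online conditional gradient method has regret $O(GBT^{3/4})$. In each round it solves one linear optimization over the set. Its next iterate is a convex combination of the current iterate and that solution, with weights that do not depend on the losses.
\end{fact}

\subsection{Achievability}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By \eqref{eq:credit}, $R_y(a)\le\psi_y(\tau,a_0)+\sum_{i\ge1}\tau_i(a_i)$. Taking the expectation under any coupling gives $R_y^+(p)\le\ell_y(\tau,p)$.

For the converse, identify retrieval actions with their cells. This does not change $R^+_y$, because a coupling of cells lifts to a coupling of actions. Linear programming duality gives real functions $\tau_0,\dots,\tau_H$ with $\sum_{i\ge0}\tau_i(a_i)\ge R_y(a)$ for all $a$ and $\sum_{i\ge0}\E_{p_i}\tau_i=R_y^+(p)$. For $i=1,\dots,H$ in turn, replace $\tau_i(a_i)$ by $\max_{a_{-i}}\{R_y(a)-\sum_{u\ne i}\tau_u(a_u)\}$. This preserves feasibility and does not increase $\tau_i$. Since $R_y\in[0,1]$, the values of the new $\tau_i$ differ by at most $1$. Now subtract $\min\tau_i$ from each $\tau_i$ with $i\ge1$, and add these constants to $\tau_0$. Then $\tau=(\tau_1,\dots,\tau_H)$ is a price vector and $\tau_0\ge\psi_y(\tau,\cdot)$, so $\ell_y(\tau,p)\le R_y^+(p)$.

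Concavity and continuity follow because $\ell_y$ is linear in $p$ with bounded coefficients.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:toll}]
The function $\ell_y(\cdot,p)$ is convex, and supply minus demand is a subgradient. For each module this is a difference of two probability vectors, so $G^2\le2H$. The price cube has $B^2\le Hk$. By Fact~\ref{fact:ogd}, the prices $\tau_j^r$ of each sample have average regret at most $H\sqrt{2k/T}\le\epsilon/2$. Let $f^*$ attain $\OPT$. Then
\[
\Eh R^+(\bar f)
=\Eh\min_\tau\frac1T\sum_r\ell(\tau,f^r)
\ge\frac1T\sum_r\Eh\,\ell(\tau^r,f^r)-\frac\epsilon2
\ge\frac1T\sum_r\Eh\,\ell(\tau^r,f^*)-\frac\epsilon2
\ge\Eh R^+(f^*)-\frac\epsilon2 .
\]
The equality uses Lemma~\ref{lem:dual} and linearity in $p$. The three inequalities use the regret bound, the choice of $f^r$, and Lemma~\ref{lem:dual}.

There are at most $N^{(H+1)T}$ possible ensembles, and $f^*$ is one of them. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy $|\Eh R^+-\E R^+|\le\epsilon/4$. Hence $\E R^+(\bar f)\ge\E R^+(f^*)-\epsilon\ge\OPT-\epsilon$.
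\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Joint and single-model learners.} Run TOLL with accuracy $\epsilon/\max\{1,\alpha\}$. By \eqref{eq:joint}, the joint learner earns at least $\alpha R^+_y(\bar f(x))+\Lambda_\jt(\alpha)$ on every $(x,y)$. The single-model learner earns $R_y(\bar f(x))$ on average over its selection, which is at least $\alpha R^+_y(\bar f(x))+\Lambda_\one(\alpha)$ by \eqref{eq:single}. Take expectations and apply Proposition~\ref{prop:toll}.

\emph{Sequential learner.} The function $\ell_y$ depends on $p_{1:H}=(p_1,\dots,p_H)$ only through the vector $q$ of cell probabilities, and is linear in $q$. For any real vector $q$, define
\[
\Gamma_y(\phi,q)=\min_{p_0}\Big\{U_y(p_0,\phi)-\alpha\min_\tau\ell_y(\tau,p_0,q)\Big\}.
\]
The expression in braces is jointly convex in $(p_0,q)$ and $\alpha\sqrt{Hk}$-Lipschitz in $q$. So $\Gamma_y(\phi,\cdot)$ is convex and $\alpha\sqrt{Hk}$-Lipschitz. Let $\phi(p_{1:H})$ be a fixed maximizer in \eqref{eq:seq}. Identifying $p_{1:H}$ with its cell probabilities in the second argument, we have
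\begin{equation}
\Gamma_y\big(\phi(p_{1:H}),p_{1:H}\big)\ge\Lambda_\seq(\alpha)\qquad\text{for all }y\text{ and }p_{1:H}.
\label{eq:gamma}
\end{equation}

Represent a tuple $f_{1:H}$ by its cell probabilities $(q_1,\dots,q_n)$ on the sample, with squared norm $\frac1n\sum_j\|q_j\|^2$. The convex hull of these vectors has diameter at most $\sqrt{2H}$, and a linear optimization over it takes $H$ linear calls. Run the method of Fact~\ref{fact:ocg} on this hull, starting at any tuple. Its iterate in round $r$ represents an explicit mixture $f^r_{1:H}$. Give it the loss
\[
q\ \mapsto\ \frac1n\sum_j\Gamma_{y_j}\big(\phi(f_{1:H}^r(x_j)),q_j\big).
\]
After $T$ rounds, fix the retrieval decision $\hat b(x)=\frac1T\sum_r\phi(f^r_{1:H}(x))$. Module $0$ has not yet been called.

By \eqref{eq:gamma}, the method suffers loss at least $\Lambda_\seq(\alpha)$ in each round. Choosing $p_0=f_0^*(x_j)$ in $\Gamma$ shows that the average loss of $f^*_{1:H}$ is at most $\Eh[U(f_0^*,\hat b)-\alpha R^+(f^*)]$. Therefore
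\[
\Eh\,U(f_0^*,\hat b)\ge\alpha\,\Eh R^+(f^*)+\Lambda_\seq(\alpha)-O\big(\alpha H\sqrt k\,T^{-1/4}\big).
\]
Choose $T$ so that the last term is at most $\epsilon/2$, and select $f_0\in\cF_0$ maximizing $\Eh\,U(f_0,\hat b)$ with one more call. There are at most $N^{HT+1}$ possible pairs $(f_0,\hat b)$. With $n=O\big((1+\alpha)^2\epsilon^{-2}(HT\log N+\log(2/\delta))\big)$, their empirical accuracies and $\Eh R^+(f^*)$ are all within $\epsilon/(4+2\alpha)$ of their means, with probability at least $1-\delta$. The claim follows.
\end{proof}

\subsection{Lower bound}
\label{app:lower}

We plant a good system among random models. Each planted module, taken alone, has the same distribution as the other members of its class. Only the combination of the planted modules carries information about the labels.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $N\ge2$. Let $I=\{1,\dots,H\}$ for sequential learners and $I=\{0,\dots,H\}$ for the other types.

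\emph{Step 1: gadgets.} A \emph{gadget} consists of a law $\lambda$ on $\cY$ and profiles $p^y=(p_0^y,\dots,p_H^y)$ such that $p_i^y=p_i$ does not depend on $y$ for $i\in I$. It has two values, $v'=\sum_y\lambda_yR^+_y(p^y)$ and
\[
w'=\max_{a_0,b}\sum_y\lambda_yU_y(a_0,b),\qquad
w'=\max_{b}\sum_y\lambda_yU_y(p_0^y,b),\qquad\text{or}\qquad
w'=\sum_y\lambda_yR_y(p),
\]
for joint, sequential and single-model learners respectively. Let $\mathcal G$ be the compact set of all pairs $(v',w')$. We claim that
\begin{equation}
\Lambda(\alpha)=\min_{(v',w')\in\mathcal G}\,(w'-\alpha v').
\label{eq:gadget}
\end{equation}
For \eqref{eq:single} this is immediate. For \eqref{eq:joint} it is the minimax theorem in $(\phi,\lambda)$. For \eqref{eq:seq}, fix $p_{1:H}$ and consider $\sum_y\lambda_y\{U_y(p_0^y,\phi)-\alpha R_y^+(p^y)\}$. This is linear in $\phi$. It is continuous and convex in the joint law $\lambda_yp_0^y(a_0)$ of $(y,a_0)$, because the perspective of a concave function is concave. Its minimum over that law is the inner minimum in \eqref{eq:seq}, so the minimax theorem applies again.

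One more application of the minimax theorem, on $\operatorname{conv}\mathcal G\times[0,\infty)$, turns \eqref{eq:gadget} into
\begin{equation}
\Psi(v)=\min\{w':\ (v',w')\in\operatorname{conv}\mathcal G,\ v'\ge v\}.
\label{eq:hull}
\end{equation}
The set on the right is nonempty, since a gadget of point masses has $v'=\max R$. By Carath\'eodory's theorem, there are three gadgets with values $(v_s,w_s)$ and convex weights $\omega_s$ such that $\sum_s\omega_sv_s\ge v$ and $\sum_s\omega_sw_s=\Psi(v)$.

\emph{Step 2: a random instance.} Take three blocks of $D$ questions, and give each question in block $s$ probability $\omega_s/D$. Outside these blocks, all models take a fixed action. Draw independent uniform indices $J_i\in[N]$ for $i\in I$. Independently for each question $x$, use the gadget of its block to draw
\begin{itemize}
\item a label $y(x)\sim\lambda$;
\item planted actions $(f_0^*(x),\dots,f_H^*(x))$ from an optimal coupling for $R^+_{y(x)}(p^{y(x)})$;
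\item independent decoy actions $f_{i,l}(x)\sim p_i$, for $i\in I$ and $l\ne J_i$.
\end{itemize}
Set $f_{i,J_i}=f_i^*$ for $i\in I$. In the sequential case, every member of $\cF_0$ is $f_0^*$. The accuracy of $f^*$ has mean at least $v$, and the squared probabilities of the questions sum to at most $1/D$. So $\Pr(\OPT<v-\epsilon)\le e^{-2D\epsilon^2}$ by Hoeffding's inequality.

\emph{Step 3: the planted modules are not found.} For a sequential learner, consider only the stage before its first call to module $0$. Say that class $i$ is \emph{blinded} if its calls maximize over $l\ne J_i$ only. With the same sample and the same random seed, compare three kinds of run:
\begin{itemize}
\item the true run;
\item the blind run, in which all classes in $I$ are blinded;
\item for each $i\in I$, run $i$, in which all classes in $I$ except class $i$ are blinded.
\end{itemize}
Each run is limited to $Q$ calls.

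Condition on the indices, the labels, the sample, the seed, and the decoys of the classes other than $i$. The entries $f_{i,l}(x)$ are then independent with law $p_i$, \emph{including those with $l=J_i$}, because the $i$-th marginal of the coupling is $p_i$ for every label. Run $i$ sees no other planted module, so it is independent of $J_i$. It receives at most $Q$ indices of class $i$ and selects at most one more. Hence $J_i$ is among these indices with probability at most $(Q+1)/N$.

Suppose this happens for no $i\in I$. Then all runs coincide, by induction on the calls. Indeed, suppose they agree up to a call to class $i$. The true run and run $i$ receive the same index, and it differs from $J_i$. It is therefore also the smallest maximizer over $l\ne J_i$, which is what the other runs receive. So, except with probability $(H+1)(Q+1)/N$, the true run equals the blind run and selects no planted index.

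\emph{Step 4: accuracy of the blind run.} The blind run is a function of the indices, the decoys, the sample and the seed. Given these, for an unsampled question $x$, the pair $(y(x),f_0^*(x))$ still has the law $\lambda_yp_0^y(a_0)$. A joint or sequential learner therefore earns at most $w_s$ in expectation on such a question in block $s$. The sampled questions have total probability at most $n/D$. The expected accuracy of the blind run is thus at most $\Psi(v)+n/D$.

For a single-model learner, the accuracy of each tuple of decoys has mean $\Psi(v)$. By Hoeffding's inequality, all these tuples have accuracy at most $\Psi(v)+\epsilon/2$, except with probability $N^{H+1}e^{-D\epsilon^2/2}$.

In every case, the expected accuracy of the true run is at most $\Psi(v)+(H+1)(Q+1)/N+\epsilon/2+o(1)$ as $D\to\infty$. Conditioning on $\OPT\ge v-\epsilon$ changes this by $o(1)$. For large $D$, some instance with $\OPT\ge v-\epsilon$ satisfies the stated bound.
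\end{proof}

\section{Proofs for Multi-hop Retrieval}
\label{app:multihop}

\subsection{One evidence chain}

Fix $y$ and $p$, and let $\kappa_i$ be the probability that module $i$ is right. Then $R_y(p)=\prod_i\kappa_i$. Also $R_y^+(p)=\min_i\kappa_i$, because these events can be coupled to be nested.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\gamma=C^*(H,m)-1$, so that $0<\gamma<1/m$. We first check that
\begin{equation}
\frac{1-(m/K)^H}{K-1}=\frac{K-m}{K(K-1)}\sum_{u=0}^{H-1}\Big(\frac mK\Big)^u\le\gamma
\qquad\text{for every integer }K>m.
\label{eq:allK}
\end{equation}
For $K\le2m$ this is the definition of $\gamma$. The first factor is largest at $K=2m$, since $K(K-1)-(4m-2)(K-m)=(K-2m)(K-2m+1)\ge0$. The sum is nonincreasing in $K$. So no $K>2m$ gives a larger value than $K=2m$.

\emph{Upper bound.} Define $\chi(0)=0$ and
\[
\chi(\kappa)=\big(1+\gamma-\gamma/\kappa\big)_+^{1/H}\in[0,1]\qquad\text{for }0<\kappa\le1 .
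\]
This function is nondecreasing, and it is concave on the interval where it is positive. Given $p_t$ and a history, let $p(d)$ be the probability that hop $t$ returns $d$. We claim that $\sum_d\chi(p(d))\le m$. Let $K$ be the number of positive terms. The claim is clear if $K\le m$. Otherwise Jensen's inequality, monotonicity and \eqref{eq:allK} give
\[
\sum_d\chi(p(d))\le K\chi(1/K)=K\big(1-\gamma(K-1)\big)_+^{1/H}\le m .
\]
Every vector in $[0,1]^{\cC}$ with sum at most $m$ is a mixture of indicators of sets of size at most $m$. So we can draw a list that contains each $d$ with probability $\chi(p(d))$. Let $\phi$ do this independently for every hop and history. It uses neither $y$ nor $p_0$. With $\kappa=\min_{i\ge0}\kappa_i$,
\[
U_y(p_0,\phi)=\kappa_0\prod_{t=1}^H\chi(\kappa_t)\ge\kappa\,\chi(\kappa)^H\ge(1+\gamma)\kappa-\gamma=C^*R_y^+(p)+1-C^* .
\]
Thus $\Lambda_\seq(C^*)\ge1-C^*$. Playing $p_0\otimes\phi$ in \eqref{eq:joint} shows that $\Lambda_\jt\ge\Lambda_\seq$.

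\emph{Lower bound.} For $m<K\le2m$, let $g_1,\dots,g_H,z$ be independent and uniform on sets of size $K$. Let each $p_i$ be uniform on the $K$ corresponding constant strategies. This joint gadget has $v'=1/K$. A decision lists at most $m^H$ chains and gives one answer for each, so $w'\le(m/K)^H/K$. By \eqref{eq:gadget}, $\Lambda_\jt(C)\ge1-C$ forces
\[
C\ge\frac{1-w'}{1-v'}\ge1+\frac{1-(m/K)^H}{K-1}.
\]

\emph{Single-model learners.} We have $\prod_i\kappa_i\ge(\min_i\kappa_i)^{H+1}$, with equality when all $\kappa_i$ equal $v$. Since $v^{H+1}$ is convex and increasing, \eqref{eq:hull} gives $\Psi_\one(v)=v^{H+1}$. Finally, $\sup_{v<1}(1-v^{H+1})/(1-v)=H+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:baselines}]
(a) Split the questions into two sets of probability $\zeta$ and $1-\zeta$, with $0<\zeta<1/2$. Each class has one member that is right exactly on the first set and one that is right exactly on the second. The tuple of first members has accuracy $\zeta$, and changing one module gives accuracy $0$. Its error is $(1-\zeta)/\zeta$ times the optimal error. Let $\zeta\to0$.

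(b) Let $\kappa_t$ refer to the likelihood maximizer and $\kappa_t^*$ to the optimal system. First-order optimality gives $\E[\kappa_t^*/\kappa_t]\le1$, as for log-optimal portfolios \citep{bell1980}. Let $E_t$ be the event that $g_t$ is not listed. On $E_t$ we have $\kappa_t\le1/(m+1)$, so $1/\kappa_t\ge1+m\mathbf 1_{E_t}$ everywhere. Hence
\[
m\,\E[\kappa_t^*\mathbf 1_{E_t}]\le1-\E\kappa_t^*\le1-\OPT .
\]
With these lists, the optimal policy has accuracy at least $\OPT-\sum_t\E[\kappa_t^*\mathbf 1_{E_t}]$. This gives the factor $1+H/m$.

For tightness, take disjoint sets of questions $Z_0,Z_1,\dots,Z_H$. Let $Z_0$ have small probability $\zeta$, and let the others each have probability $\zeta'<\zeta/m$. The only policy is right exactly outside $Z_0$. Hop $t$ has two retrievers. The first is right exactly outside $Z_0$. The second is right outside $Z_t$, and is uniform over $m$ wrong documents on $Z_t$. The optimal error is $\zeta$.

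The weight $s$ of the first retriever maximizes $\zeta'\log s+\zeta\log(1-s)$, so $s/(1-s)=\zeta'/\zeta<1/m$. On $Z_t$, all $m$ wrong documents therefore outrank $g_t$. The error is $\zeta+H\zeta'$. Let $\zeta'\uparrow\zeta/m$.

(c) Take $D$ equally likely questions with independent labels. Fix $d_0\in\cC$. Let $g_1$ be uniform on $\cC\setminus\{d_0\}$, let $g_t=d_0$ for $t\ge2$, and let $z$ be independent and uniform on two answers. The policy class consists of the two constant answers. Let $J$ be one of these answers, drawn uniformly once for the whole instance. The only first-hop retriever returns $g_1$ if $z=J$, and $d_0$ otherwise. The later hops always return $d_0$. Then $\OPT\to1/2$ in probability as $D\to\infty$.

On an unsampled question, the frozen policy is independent of $J$ and of the label. So the event that $z=J$ and the policy is right has probability $1/4$. Given $z\ne J$, the document $g_1$ is independent of everything the learner can see, and it is listed with probability at most $m/(|\cC|-1)$. The expected accuracy is at most $1/4+m/(|\cC|-1)+n/D$. Condition on $\OPT\ge1/2-\epsilon$ and take $D$ large.
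\end{proof}

\subsection{Redundant evidence}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
Consider a joint gadget with $v'=1$. For every $y$ in the support of $\lambda$, every action in the supports of $p_0$ and $p_1$ is correct for its source, and both supports contain the same sources. A pair of supported actions with a common source earns $1$ for all these $y$. So $w'=1$, and \eqref{eq:hull} gives $\Psi_\jt(1)=1$.

For the second claim, take $D$ equally likely questions with independent uniform labels. The class of the module that is fixed first has $L$ members, and its $s$-th member is always correct in source $s$. The other class has one member, which is always correct in a uniformly random source $J$. Then $\OPT=1$.

The first module is fixed independently of $J$, so it uses source $J$ with probability $1/L$. If it uses another source on an unsampled question, the second module must guess a coordinate of the label that is independent of everything the learner can see. The expected accuracy is at most $1/L+1/|\cZ|+n/D$. Take $D$ large.
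\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Termination.} The credits \eqref{eq:bottleneck} are the partial derivatives of
\[
\Phi(\mu_1,\dots,\mu_H)=-\beta\log\Big(e^{-(\vartheta+\epsilon)/\beta}+\sum_te^{-\mu_t/\beta}\Big).
\]
This function is concave and varies by at most $1$ on $[0,1]^H$. Its second derivative in any direction in $[-1,1]^H$ is $-1/\beta$ times a variance of numbers in $[-1,1]$, and so is at least $-1/\beta$.

Let $\Delta$ be the suboptimality of $\mu$ for $\Eh\Phi$ over mixtures of $\cR$. Let $M>\epsilon$ be the maximum found in a round that does not stop. Concavity gives $M\ge\Delta$. The step of size $\eta=\beta\epsilon$ increases $\Eh\Phi$ by at least
\[
\eta M-\frac{\eta^2}{2\beta}\ge\frac{\eta M}2\ge\frac\eta4(\Delta+\epsilon).
\]
So $\Delta+\epsilon$, which lies in $[\epsilon,2]$, shrinks by a factor $1-\eta/4$ in each such round. There are at most $(4/\eta)\log(2/\epsilon)$ of them.

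\emph{The credited paths are hard for every retriever.} Let $\bar c=\sum_tc_t\in[0,1]$ at the final $\mu$. If $\mu_t>\vartheta+2\epsilon$, then $c_t\le e^{-\epsilon/\beta}=\epsilon/H$. Hence $\sum_tc_t\mu_t\le\vartheta\bar c+3\epsilon$. By the stopping rule, every $\rho\in\cR$ satisfies
\[
\Eh\Big[\bar c\prod_t\rho_t\Big]\le\Eh\sum_tc_t\rho_t\le\Eh\sum_tc_t\mu_t+\epsilon\le\vartheta\,\Eh\bar c+4\epsilon .
\]
The step size is fixed, so there are at most $(T+1)N^{T+2}$ possible pairs $(\mu,\rho)$ when $N\ge2$, and only one when $N=1$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
\begin{equation}
\int\bar c\prod_t\rho_t\,d\nu\le\vartheta\int\bar c\,d\nu+5L\epsilon\qquad\text{for all }\rho\in\cR .
\label{eq:hardcore}
\end{equation}

\emph{Accuracy.} Fix $\pi$ and $\rho$. Let $P$ be the measure with density $\prod_t\rho_t$ with respect to $P_\pi$. Its mass is $v=V(\pi,\rho)\le1$. Let $w=\int(1-\bar c)\,dP$. By Assumption~\ref{as:mass}, $P\le\prod_t\rho_t\cdot\nu\le\nu$, so $\int\bar c\,d\nu\le L-w$. Then \eqref{eq:hardcore} gives
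\[
v-w=\int\bar c\,dP\le\vartheta(L-w)+5L\epsilon,
\qquad\text{and so}\qquad
w\ge v-\frac{L-v}{m}-10L\epsilon .
\]
If $S$ does not list some $d_t$, then $\mu_t\le\vartheta$, and hence $1-\bar c\le e^{-\epsilon/\beta}\le\epsilon$. The fully listed paths therefore have $P$-mass at least $w-\epsilon$. Assumption~\ref{as:skip} gives the stated bound.

\emph{Sharpness.} In this task a label is a set of $L$ chains, the retrieval actions and lists are those of the chain task, and module $0$ has a single action. The reward $R$ is $1$ if the retrieved chain belongs to the label, and $U$ is $1$ if some chain of the label is fully listed.

Take the documents to be $\mathbb Z_{m+1}$. Draw $g$ uniformly from $\mathbb Z_{m+1}^H$, and let the label be $\{g+s\mathbf 1:0\le s<L\}$. Let each $p_t$ be uniform on the constant strategies. The coupling $a_t=g_t+s$, with one uniform $s\in\mathbb Z_{m+1}$, has these marginals, so $v'\ge L/(m+1)$. A decision lists at most $m^H$ chains, and each of the $L$ valid chains is uniform, so $w'\le L(m/(m+1))^H$. Now apply \eqref{eq:hull}.
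\end{proof}

\end{document}
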